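# Sieve Algorithms for Infinite-Armed Bandits with Composite Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

An arm is assembled from $d$ parts, each taken from its own infinite supply and working with an unknown, uniformly distributed probability. The reward is a monotone Boolean function of the states of the parts, and nothing else is observed. For every such function, we show that the optimal regret over $n$ steps is equivalent to $Vn^{1/(c+1)}$. Here $c$ is the least number of parts whose breakdown makes the arm fail, and $V$ is the value of a noise-free search problem on the minimal cuts of the system. When all parts must work, as in rank-one bandits, $V=2d\sqrt{d/(d+1)}$. The constant per part thus grows from $\sqrt2$ to $2$, the excess being the price of not knowing which part to blame. In this case we also find the optimal constant for an unknown time horizon. For general distributions of the parts, the exponent is given by a cut of minimum weight.

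## 1 Introduction

**Motivation.** Very large sets of options often arise because options are made of parts. An advertisement has a headline, a picture and a layout. A network has links, and a processing chain has stages. Each part can be replaced by a new candidate, but only the success of the whole is observed. The classical infinite-armed bandit ignores this structure: its arms are independent, so a good part is thrown away with the bad arm that contains it.

For independent Bernoulli arms, Bonald and Proutière [5] found a simple law. Asymptotically, one failure buys the exact mean reward of one new arm, and no algorithm gets more. We ask what one failure buys when arms are composite.

**Overview of the results.** Call a set of slots a *cut* if the breakdown of their parts makes the arm fail. We prove that one failure buys the evaluation of one new part *in each slot of a minimal cut*. The evaluations are exact *up to the symmetries of the mean reward*. For every fixed monotone system with uniformly distributed parts, this gives
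$$\inf E(R_n)\sim V n^{\frac1{c+1}},$$
where the infimum is over all algorithms, $R_n$ is the regret, $c$ is the smallest size of a cut, and $V$ is the constant of the search problem in Section 2 (Proposition 1 and Theorem 1). The system need not be known in advance.

We then compute $V$. If exactly $r\ge1$ slots are cuts by themselves, the optimal regret is equivalent to
$$2r\sqrt{\frac{r}{r+1}}\,\sqrt n$$
(Theorem 2). This covers the series system, where $r=d$ and the mean reward is a product. Treating arms as independent would give a regret of order $n^{d/(d+1)}$ in that case. One might expect the optimum to be $d\sqrt{2n}$, the cost of $d$ separate bandits. For $d\ge2$ it is strictly larger, because the player can measure the total defect of the best parts but not how it is split among them. We also give $V$ in closed form for parallel systems, and within a factor $e$ by a convex program for all systems.

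An unknown horizon multiplies the constant by at least $(c+1)^{1/(c+1)}$, and this factor is exact when $c=1$. The appendix gives the order of the optimal regret when each slot has its own distribution, with a polynomial tail at 1.

**Related work.** For $d=1$, Berry et al. [3] obtained the regret $2\sqrt n$. Bonald and Proutière [5] reduced it to $\sqrt{2n}$ and proved this value optimal by means of an oracle. Their paper is the closest to ours, and we borrow both the two-target test and the idea of comparing the bandit with a noise-free problem. Their oracle is too strong for composite arms, so our lower bound rests on a different argument. Other rewards, algorithms and objectives are studied in [2, 6, 7, 13], always for independent arms.

Composite arms have been studied with finitely many parts. Rank-one bandits [10, 12] correspond to two slots in series, and factored bandits [14] allow more slots. Combinatorial cascading bandits [11] have a product reward but reveal the first part that breaks down. The bounds of these papers depend on the number of parts, and do not say how many parts should be tried when the supply is unlimited.

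Cuts and critical components are standard notions of reliability theory [1]. Section 4 uses the monotone case of optimal stopping [8]. Lemma 5 is related to the comparisons of sums of exponential variables in [4].

## 2 Model

There are $d$ slots, each with an infinite supply of parts. Every part has an unknown parameter $\theta$, and these parameters are independent and uniform on $[0,1]$. An arm consists of one part per slot.

At time $t$ the player pulls an arm, chosen from past rewards and possibly at random. Each of its parts works with probability $\theta$, independently of everything else. The set $S$ of slots whose parts break down is hidden. The reward $X_t$ is 0 (a failure) if $S$ belongs to a given family of sets, the *cuts*, and 1 otherwise. The regret is $R_n=n-\sum_{t\le n}X_t$, and expectations include the parameters.

We assume that supersets of cuts are cuts and that the empty set is not a cut. We also assume that each slot $i$ belongs to some minimal cut, and we fix one, $C_i$. Let $c$ be the smallest size of a cut and $a=1/(c+1)$. Implicit constants may depend on the system.

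**Weights.** The *weight* of a part is $-\ln\theta$, a standard exponential variable. Let $\Phi(x)$ be the failure probability of an arm with weights $x$. It is a multilinear polynomial in the $\theta_i=e^{-x_i}$, which defines it on all of $\mathbb R^d$. Slot $i$ is *critical* if $S\cup\{i\}$ is a cut and $S\setminus\{i\}$ is not. The slope of $\Phi$ in $\theta_i$ is minus the probability that $i$ is critical. Let
$$\Psi(x)=\sum_{C\text{ cut},\,|C|=c}\ \prod_{i\in C}x_i .$$
Considering the events $S=C$ on one side and a union bound on the other, we get
$$e^{-d\varepsilon}\Psi(x)\le\Phi(x)\le\Psi(x)+2^d\varepsilon^{c+1},\qquad x\in[0,\varepsilon]^d,\ \varepsilon\le1. \tag{1}$$

**Symmetries.** For a non-cut $S$, let $B(S)$ be the set of slots $j$ such that $S\cup\{j\}$ is a cut. Define
$$N=\Big\{\xi\in\mathbb R^d:\ \sum_{j\in B(S)}\xi_j=0\text{ for every non-cut }S\Big\}.$$
For the series system, $N=\{\xi:\sum_j\xi_j=0\}$. For the parallel system, whose only cut is the set of all slots, $N=\{0\}$.

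**Lemma 1** *We have $\Phi(x+\xi)=\Phi(x)$ for all $x\in\mathbb R^d$ and $\xi\in N$.*

*Proof.* The derivative of $\Phi$ in the direction $\xi$ is $-\sum_j\xi_j\theta_j\,\partial\Phi/\partial\theta_j$, which is multilinear in $\theta$. At the vertex of $[0,1]^d$ whose zero coordinates form the set $S$, it equals 0 if $S$ is a cut and $\sum_{j\in B(S)}\xi_j$ otherwise. It vanishes at all vertices, hence everywhere. $\square$

**The search problem.** Fix $z>0$. Each slot $i$ has a sequence of independent standard exponential *draws* $Y_{i,1},Y_{i,2},\dots$

- At the start, a searcher makes the first draw of every slot and sees the vector $(Y_{i,1})_i$ modulo $N$.
- In a *round*, the searcher chooses a minimal cut $C$. In each slot $i\in C$, the searcher makes the next draw and sees its difference with $Y_{i,1}$.
- The searcher stops after $\tau$ rounds and pays $d+\tau+z\Psi(y)$, where $y_i$ is the least draw made in slot $i$.

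Let $V(z)$ be the infimum of the expected payment over all search policies, and let
$$V=\inf_{z>0}\frac{V(z)}{z^{a}}=\liminf_{z\to\infty}\frac{V(z)}{z^{a}}. \tag{2}$$
The two expressions agree because $V(m^{c+1}z)\le mV(z)$ for every integer $m\ge1$: a searcher can treat $m$ times the minimum of $m$ draws as a single draw.

A search policy is *regular* if it is deterministic, plays a bounded number of rounds, and each of its decisions is locally constant at almost every value of the observations. Regular policies approach $V(z)$. To see this, fix the random seed of a policy, truncate it after many rounds, and approximate its finitely many Borel decision regions by finite unions of boxes. The expected payment increases arbitrarily little, since $\Psi(y)$ is dominated by its integrable initial value.

## 3 Known time horizon

### 3.1 Sieve algorithm

The algorithm emulates a regular search policy $\sigma$, each draw being represented by the best of $k$ new parts. It first finds a good *reference* part for each slot. With references outside a minimal cut $C$, a single excellent part inside $C$ produces a long run of successes. An early failure therefore rules out all the parts in $C$ at once.

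A slot is *blank* if it receives a never-used part at each pull. It then works with probability $1/2$, independently across pulls. The variable $\rho$ is the current bound on the weights of the references.

**Algorithm 1:** Sieve algorithm.

```
Parameters: integer k, regular search policy σ
q ← k^(1/30),  m ← ⌈2d q^8⌉

Functions:
Score(arm):
    pull the arm ℓ2 = ⌈q^8/ρ⌉ times
    return +∞ as soon as m failures occur, else the frequency of failures
Probe(i, part):
    return 2^(|C_i|−1) × Score(part in slot i, C_i∖{i} blank, references elsewhere)
Sieve(C):
    repeat ⌈q²/ρ⌉ times:
        put new parts in the slots of C and references elsewhere
        pull until the first failure, at most ℓ1 = ⌈1/(qρ)⌉ times
        if no failure occurred, probe each of the new parts
    return, for each i in C, the part with the lowest probe

Algorithm:
1. For each slot, pull each of ⌈q^7⌉ new parts ⌈q^14⌉ times, the other
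   slots being blank. The most successful part becomes the reference.
2. For ρ = q^(−6), q^(−7), ..., q^(−27): run Sieve(C_i) for each i, then
   replace each reference i by the part that Sieve(C_i) returned for slot i.
3. Set ρ = q^(−28). For each i, run Sieve(C_i) and retain the part of slot i.
   For each non-cut S, compute Score(S blank, retained parts elsewhere).
4. While σ asks for a round on C: run Sieve(C) and retain the returned parts.
5. Exploit the arm made of the retained parts with the lowest probes.
```

In steps 3 and 4, each sieve tries exactly $k$ new parts per slot. The observations passed to $\sigma$ are estimates. The difference of two draws in one slot is estimated by $k$ times the difference of the corresponding probes. For the initial observation, equate the score of each non-cut $S$ with $2^{-|S|}\sum_{S'\subseteq S}\lambda_{S'}$ and solve this triangular system. Then $k\lambda_S$ estimates $\sum_{j\in B(S)}Y_{j,1}$, and a fixed linear map recovers the class modulo $N$ from these sums. Arbitrary choices are made when a needed value is missing or infinite.

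### 3.2 Regret analysis

We say that an event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\exp(-k^{\delta}))$ for some $\delta>0$. The number of calls to each function is polynomial in $k$, so union bounds over the calls preserve this property.

**Lemma 2** *Let $q^{-28}\le\rho\le q^{-6}$. A call to Sieve$(C)$ causes at most $q^2/\rho+O(q^{25})$ failures on average. If the references have weights at most $\rho$, then for each $i\in C$ and large $k$:*

*(a) W.o.p., every probe of a part of weight at most $\rho$ is finite, and every finite probe of a part of weight $x$ equals $x+u_i+O(\rho q^{-3})$, where $u_i$ depends only on the references.*

*(b) The least weight $x^*$ among the probed parts of slot $i$ satisfies $P(x^*>s)\le\exp(-q^2s/(2\rho))$ for $s\le\rho$. With probability $1-o(1)$, it is the least weight among all the new parts tried in slot $i$.*

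*Proof.* An arm fails whenever all its parts in $C$ break down. Since $e^{-v}\le v^{-1/2}$, the target $\ell_1$ is reached with probability at most
$$E\exp\Big(-\ell_1\prod_{i\in C}(1-\theta_i)\Big)\le 2^d\ell_1^{-1/2}.$$
Each repetition therefore costs at most $1+2^d\ell_1^{-1/2}dm$ failures on average. The second term contributes $O(q^{10.5}\rho^{-1/2})=O(q^{25})$ in total.

Consider a score of an arm with failure probability $p$. By the Chernoff bound, w.o.p. it is finite if $p\le d\rho$ and infinite if $p\ge4d\rho$. When $p\le4d\rho$, the frequency of failures in $\ell_2$ pulls is within $\rho q^{-3}$ of $p$, except with probability $\exp(-\Omega(q^2))$.

In a probe, $p=p_0+b(1-e^{-x})$, where $p_0$ and $b$ depend only on the references. Since $C_i$ is minimal, $p_0\le(d-1)\rho$ and $b=2^{1-|C_i|}+O(\rho)$. Hence $x\le\rho$ implies $p\le d\rho$. Conversely, $p\le4d\rho$ implies $x=O(\rho)$, and then $2^{|C_i|-1}(p-p_0)=x+O(\rho^2)$. This proves (a).

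Since $C$ is minimal, the arm succeeds whenever the references and the part in slot $i$ work. So a part of weight at most $\rho$ is probed with probability at least $e^{-d\rho\ell_1}=1-O(1/q)$, whatever the other new parts. Each repetition thus yields a probed part of weight at most $s$ with probability at least $s/2$. Both claims of (b) follow. $\square$

**Proposition 1** *Let $\sigma$ be regular, with $\tau$ rounds and final vector $y$. As $k\to\infty$, steps 1–4 cause at most $k(d+E\tau+o(1))$ failures on average, and the exploited arm has mean failure probability at most $k^{-c}(E\Psi(y)+o(1))$. In particular, for $k=\lceil(n/z)^a\rceil$,*
$$\limsup_{n\to\infty}\frac{E(R_n)}{n^a}\le\frac{E\big(d+\tau+z\Psi(y)\big)}{z^a},$$
*which is arbitrarily close to $V$ for suitable $z$ and $\sigma$.*

*Proof.* In step 1, the success probability is affine in the parameter of the tested part, with slope at least $2^{1-d}$. W.o.p., some tested part has weight at most $q^{-6}/2$ and all frequencies are within $q^{-6.5}$ of their means. The references then have weights at most $q^{-6}$.

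By Lemma 2, each iteration of step 2 returns w.o.p. parts of weight at most $\rho/(2q)+O(\rho q^{-3})\le\rho/q$. The final references thus have weights at most $q^{-28}$. Steps 1 and 2 cost $O(q^{29})=o(k)$ failures on average.

From now on $\rho q^{-3}=o(1/k)$. Think of the batches of $k$ parts from which a part is retained as prepared in advance. Let $Y_{i,l}/k$ be the least weight in the $l$-th batch of slot $i$. The $Y_{i,l}$ are independent standard exponentials. By Lemma 2, with probability $1-o(1)$, each retained part has weight $(Y_{i,l}+o(1))/k$ and the estimated differences have error $o(1)$.

Consider the score of a non-cut $S$ in step 3. W.o.p. the retained weights $x_j$ are at most $\rho$. The blank slots that break down form a uniform subset $S'$ of $S$, and $B(S')$ is disjoint from $S$. The failure probability is therefore
$$2^{-|S|}\sum_{S'\subseteq S}\ \sum_{j\in B(S')}x_j+O(\rho^2),$$
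and it is at most $d\rho$. So the initial observation also has error $o(1)$ in probability.

By regularity, with probability $1-o(1)$, $\sigma$ takes the same decisions as on the exact draws. The number of sieves is bounded and each costs at most $k+o(k)$ failures on average, which proves the first claim.

The weights $x$ of the exploited arm satisfy $kx\to y$ in probability. Moreover, w.o.p., $kx_i\le kx_i^*+o(1)$ and $x_i^*\le\rho$, where $x_i^*$ comes from the first batch of slot $i$. By Lemma 2(b), $k\min(x_i^*,\rho)$ has bounded moments of all orders. The second claim follows from (1) and uniform integrability.

Finally, $E(R_n)$ is at most the mean cost of steps 1–4 plus $nE\Phi(x)$, whether or not these steps end before time $n$. $\square$

The system can be learned beforehand. Step 1 does not use it, and can first be run with $q=n^{1/(30(d+1))}$. The arm with $S$ blank and references elsewhere then fails with probability at least $2^{-d}$ if $S$ is a cut, and $o(1)$ otherwise. Pulling each such arm $\lceil q\rceil$ times identifies all cuts w.o.p., at a total cost $o(n^a)$.

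### 3.3 Lower bound

**Theorem 1** *Every algorithm, even if it knows the system and the horizon, satisfies*
$$\liminf_{n\to\infty}\frac{E(R_n)}{n^a}\ge V.$$

We show that a searcher can simulate any algorithm at a cost no greater than its regret. The first lemma explains why one round per failure is enough. Write $x^{i\to v}$ for $x$ with its $i$-th coordinate replaced by $v$.

**Lemma 3** *If $0\le y\le x$, there are numbers $w_C\ge0$, indexed by the minimal cuts, such that*
$$\sum_Cw_C=\Phi(x)-\Phi(y),\qquad \sum_{C\ni i}w_C\ge\Phi(x)-\Phi(x^{i\to y_i})\quad\text{for all }i.$$

*Proof.* Couple the sets $S_y\subseteq S_x$ of broken slots by one uniform variable per slot. When $S_x$ is a cut and $S_y$ is not, select a minimal cut inside $S_x$. Let $w_C$ be the probability that $C$ is selected. The first identity is clear.

The difference $\Phi(x)-\Phi(x^{i\to y_i})$ is the probability that $i\in S_x\setminus S_y$ and $i$ is critical for $S_x$. On this event $S_x$ is a cut, $S_y\subseteq S_x\setminus\{i\}$ is not, and every cut inside $S_x$ contains $i$. $\square$

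**Lemma 4** *Let $K=n^a$. Fix $A,M>0$ and assume $E(R_n)\le AK$. There are numbers $\kappa_t\ge0$ and $\psi_1\ge\dots\ge\psi_n\ge0$ such that, uniformly in $t\le n$ and $z\le(c+1)n$,*
$$\kappa_t+\sum_{s\le t}\psi_s\le E(R_t)+o(K), \tag{3}$$
$$\kappa_t+z\psi_t\ge Vz^a-O(AK/M)-o(K), \tag{4}$$
*where the constant in $O(\cdot)$ depends only on the system.*

*Proof.* Let $\varepsilon=K^{-5/6}$, $\gamma=K^{-2/3}$ and $\eta=8\varepsilon/\gamma$, with $n$ large.

*Coordinates.* The searcher first makes at least $K^{9/10}$ draws in each slot, using $o(K)$ rounds. The vector $y^0$ of least draws is known modulo $N$, so the set $\Lambda=(y^0+N)\cap\mathbb R_+^d$ is known. Since $i\in B(C_i\setminus\{i\})$, every coordinate of every point of $\Lambda$ is at most $\sum_jy^0_j$. Hence $\Lambda\subseteq[0,\varepsilon]^d$ with probability $1-o(1)$. If this fails, there is no simulation and we set $T=0$.

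Otherwise, let $y^0+\xi$ be the point of $\Lambda$ of least Euclidean norm. Then $\xi\in N$ and $|\xi_i|\le\varepsilon$. The searcher need not know $\xi$, but sees $Y+\xi_i$ for every draw $Y$ in slot $i$. Below, the past always includes $y^0$.

*Parts.* The searcher gives each part of slot $i$ a provisional weight $\gamma-\xi_i+Y'$, where $Y'$ is a standard exponential generated at no cost. To *open* the part is to assign to it a new draw $Y$ of slot $i$. If $Y+\xi_i\le\gamma$, the part is a *gem* and its weight drops to $Y$. Otherwise it keeps its weight. The searcher knows all current weights shifted by $\xi$, and can evaluate $\Phi$ on them by Lemma 1.

For the analysis, attach a hidden draw to every part in advance, to be used if it is opened. This does not change the law of the process. It gives every part a *final* weight, the one it would have after opening. By the memoryless property, the final weights are independent standard exponentials given $y^0$. Given the past, the unopened parts are gems independently, each with probability at most $2\gamma$.

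*One step.* Suppose that the algorithm selects an arm with current weights $x$. Let $U$ be the set of its slots with unopened parts, and $y$ the current vector of least draws. We have $y\le x$ and $y\in[0,\varepsilon]^d$, and $x_i\ge\gamma-\varepsilon$ for $i\in U$. For $i\in U$, the searcher can compute
$$p_i=\Phi(x)-\Phi(x^{i\to-\varepsilon-\xi_i}).$$
Since $-\varepsilon-\xi_i\le0$, this bounds the decrease of $\Phi$ that a gem in slot $i$ would cause. Since $\Phi$ is affine in $\theta_i$,
$$p_i\le\frac{e^{2\varepsilon}-e^{-x_i}}{e^{-y_i}-e^{-x_i}}\big(\Phi(x)-\Phi(x^{i\to y_i})\big)\le(1+\eta)\big(\Phi(x)-\Phi(x^{i\to y_i})\big).$$
The searcher computes $w\ge0$ of least total mass such that $\sum_{C\ni i}w_C\ge p_i/(1+\eta)$ for all $i\in U$. By Lemma 3, this mass is at most $\Phi(x)-\Phi(y)$. The reward is then produced as follows.

1. Raise an *alarm* with probability $\Phi(x)$. If there is no alarm, report a success and end the step.
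2. Play a round on $C$ with probability $w_C/\Phi(x)$, and no round with the remaining probability. If $C$ is played, open the parts in $C\cap U$.
3. For each $i\in U$ not yet opened, possibly play an extra round on $C_i$ and open the part in slot $i$. Do so with the least probability that makes the overall probability $\pi_i$ of opening this part during the step at least $\min(p_i,\Phi(x))$.
4. Report a failure, unless exactly one gem has just been opened. If that gem is in slot $i$ and has weight $Y$, report a success with probability $(\Phi(x)-\Phi(x^{i\to Y}))/\pi_i$, which is at most 1, and a failure otherwise.

Each extra round has probability at most $\eta p_i/(1+\eta)\le\eta\Phi(x)$. Given the past, the mean number of rounds in the step is thus at most
$$(1+d\eta)\Phi(x)-\Phi(y). \tag{5}$$

*Accuracy.* End the simulation at the time $T$ of the $\lceil MK\rceil$-th reported failure, or at $T=n$ if this comes first. Let $R'_t$ be the number of failures reported up to time $t\wedge T$, and $A_t$ the mean number of alarms up to that time. An alarm yields a failure unless the arm holds an unopened gem, so
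$$(1-2d\gamma)A_t\le E(R'_t)\le MK+1.$$

Now condition also on the hidden draws. If the arm holds at most one unopened gem, the probability of reporting a failure is exactly $\Phi$ of its final weights. If it holds more, both quantities lie in $[0,\Phi(x)]$. We can therefore couple the simulation with a true bandit having the final weights, so that they disagree by time $T$ with probability at most $(2d\gamma)^2A_n=o(1)$. It follows that
$$A_t\le E(R_t)+o(K),\qquad P(T<n)\le A/M+o(1). \tag{6}$$

*Conclusion.* Let $\kappa_t$ be the mean number of rounds in the first $t\wedge T$ steps. Let $\psi_t=E(\Phi(y^t)1_{\{t\le T\}})$, where $y^t$ is the vector of least draws at the start of step $t$. Summing (5) and using (6) gives (3).

For (4), consider the searcher who stops after step $t$ if $T\ge t$, and otherwise makes $\lceil K\rceil$ more draws in each slot before stopping. In the second case, these draws and the final penalty cost at most $d\lceil K\rceil+2^dzK^{-c}=O(K)$ on average. By (1), (2) and (6),
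$$Vz^a\le V(z)\le\kappa_t+e^{d\varepsilon}z\psi_t+O(AK/M)+o(K).$$
Dividing by $e^{d\varepsilon}=1+o(1)$ gives (4). $\square$

*Proof of Theorem 1.* It suffices to consider the horizons for which $E(R_n)\le(V+1)K$. Take $t=z=n$ in Lemma 4 and use $n\psi_n\le\sum_{s\le n}\psi_s$. We get $E(R_n)/K\ge V-O(1/M)-o(1)$, and $M$ is arbitrary. $\square$

## 4 Value of the constant

### 4.1 Systems with single points of failure

**Theorem 2** *If exactly $r\ge1$ slots are cuts by themselves, then $V=2r\sqrt{r/(r+1)}$.*

Let $Q$ be the set of these slots. We have $\Psi(y)=\sum_{i\in Q}y_i$, and each minimal cut is a singleton of $Q$ or is disjoint from $Q$. Moreover $B(\emptyset)=Q\subseteq B(S)$ for every non-cut $S$. So $N$ is the product of the zero-sum vectors on $Q$ with a space on the other slots. The other slots only supply independent randomness, and we may restrict attention to the series system on $Q$.

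Let $\nu=(\nu_1,\dots,\nu_r)$ count the draws, let $y(\nu)$ be the vector of minima and $L_\nu=\sum_iy_i(\nu)$. The information $\mathcal F_\nu$ of the searcher consists of $L_\nu$ and the differences of draws within each slot. By the memoryless property, the $y_i(\nu)$ are independent exponentials of rates $\nu_i$, and they are independent of these differences.

Write $f_l(s)=e^{-ls}$ for $s\ge0$. The density of $L_\nu$ is proportional to $Z_\nu=f_{\nu_1}*\dots*f_{\nu_r}$. A new draw lowers $y_i$ by $g(y_i)=y_i-1+e^{-y_i}$ on average, and Laplace transforms show that $gf_l=f_l*f_l*f_{l+1}$. Given $\mathcal F_\nu$, the mean gain of a draw in a least sampled slot is therefore
$$D_\nu=\frac{Z_\nu*f_l*f_{l+1}}{Z_\nu}(L_\nu),\qquad l=\min_i\nu_i .$$

Uneven sampling helps to locate the remaining defect, so it is not obvious that the slots should be sampled evenly. This is the role of the next lemma. Let $h_\nu=(1-zD_\nu)^+$ and let $e_i$ denote the unit vectors.

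**Lemma 5** *If $\nu_i\le\nu_j$, then $E(h_{\nu+e_i}\mid\mathcal F_\nu)\ge E(h_{\nu+e_j}\mid\mathcal F_\nu)$.*

*Proof.* Let $u\in\{i,j\}$. The decrease $L_\nu-L_{\nu+e_u}$ is independent of $L_{\nu+e_u}$. It is zero with probability $\nu_u/(\nu_u+1)$, and exponential of rate $\nu_u$ otherwise. By Bayes' formula, for any bounded function $\varphi$,
$$E\big(\varphi(L_{\nu+e_u})\mid\mathcal F_\nu\big)=\frac{\varphi Z_{\nu+e_u}+f_{\nu_u}*(\varphi Z_{\nu+e_u})}{Z_\nu}(L_\nu). \tag{7}$$

Let $l$ be the least coordinate of $\nu+e_j$, and define
$$v=Z_\nu-zZ_\nu*f_l*f_{l+1},\qquad v_u=Z_{\nu+e_u}-zZ_{\nu+e_u}*f_l*f_{l+1}.$$
Viewing $h$ as a function of $L$, we have $h_{\nu+e_j}Z_{\nu+e_j}=v_j^+$. The least coordinate of $\nu+e_i$ is at least $l$, so $h_{\nu+e_i}Z_{\nu+e_i}\ge v_i^+$. By (7), it suffices to prove $H_i\ge H_j$, where $H_u=v_u^++f_{\nu_u}*v_u^+$. Laplace transforms give
$$v_u+f_{\nu_u}*v_u=v,\qquad f_{\nu_u}*v_u=f_{\nu_u+1}*v. \tag{8}$$

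The function $Z=Z_{\nu+e_j}$ is log-concave, as a convolution of log-concave functions [9]. So $Z(s-t)/Z(s)$ is non-decreasing in $s$ for every $t\ge0$, and $v_j/Z$ is non-increasing. Thus there is $s_0\in(0,\infty]$ such that $v_j\ge0$ up to $s_0$ and $v_j\le0$ afterwards.

For $s\le s_0$, (8) gives $0\le H_j(s)=v(s)\le H_i(s)$. For $s>s_0$, it gives
$$H_j(s)=e^{-\nu_j(s-s_0)}(f_{\nu_j+1}*v)(s_0),\qquad H_i(s)\ge e^{-\nu_i(s-s_0)}(f_{\nu_i+1}*v)(s_0).$$
Since $v\ge0$ on $[0,s_0]$ and $\nu_i\le\nu_j$, we get $H_i(s)\ge H_j(s)$ again. $\square$

*Proof of Theorem 2.* Let $G$ be a sum of $r$ independent standard exponentials, and write $V_r=2r\sqrt{r/(r+1)}$.

*Upper bound.* A *sweep* is one draw in each slot. Let $\sigma_z$ be the policy that sweeps until $zL^2\le r(r+1)$. When each slot has $l$ draws, $L$ has the law of $G/l$, and $y$ is uniform on a simplex given $L$. Hence $E(y_i^2/2\mid L)=L^2/(r(r+1))$. As $g(y)\le y^2/2$, the next sweep gains at most $L^2/(r+1)$ on average.

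The final value of $L$ is the sum of the gains of all the sweeps not performed. Let $\zeta=G\sqrt{z/(r(r+1))}$. Since $L$ is non-increasing,
$$E\tau=r\sum_{l\ge1}P(l<\zeta)\le\frac{V_r\sqrt z}2,\qquad zE(L)\le r\sum_{l\ge1}E\Big(\frac{\zeta^2}{l^2}1_{\{l\ge\zeta\}}\Big)\le\frac{V_r\sqrt z}2+r. \tag{9}$$
Thus $V\le V_r$.

*Lower bound.* Let $\nu^{(t)}$ be obtained from $\nu$ by adding $t$ draws one at a time, each to the least sampled slot of lowest index. Define
$$W_\nu=\sum_{t\ge0}E\big(\min(1,zD_{\nu^{(t)}})\mid\mathcal F_\nu\big).$$
The gains along this path add up to $L_\nu$, so $0\le W_\nu\le zL_\nu$.

Fix a slot $j$. The vector $(\nu+e_j)^{(t)}$ equals $\nu^{(t)}+e_j$ until the path from $\nu$ selects $j$, and equals $\nu^{(t+1)}$ from then on. Since $\min(1,zD)=1-h$, Lemma 5 applied at $\nu^{(t)}$ gives
$$E\big(\min(1,zD_{\nu^{(t+1)}})\mid\mathcal F_\nu\big)\le E\big(\min(1,zD_{(\nu+e_j)^{(t)}})\mid\mathcal F_\nu\big).$$
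Summing over $t$, we get $W_\nu\le1+E(W_{\nu+e_j}\mid\mathcal F_\nu)$.

Under any policy, the number of rounds played plus the current value of $W$ is therefore a submartingale. As $W\le zL_{(1,\dots,1)}$, optional stopping yields
$$E(\tau+zL)\ge E\,W_{(1,\dots,1)}.$$

For each $l\ge1$, the path from $(1,\dots,1)$ visits $r$ vectors with least coordinate $l$, and their coordinates lie in $\{l,l+1\}$. At such a vector, the conditional density of $y$ on the simplex is at least $e^{-L}$ times the uniform one. Also $g(y_i)\ge e^{-L}y_i^2/2$. Hence $D\ge e^{-2L}L^2/(r(r+1))$, and $lL$ tends to $G$ in law as $l\to\infty$. Setting $l=\lceil t\sqrt z\rceil$, Fatou's lemma gives
$$V\ge r\int_0^\infty E\min\Big(1,\frac{G^2}{r(r+1)t^2}\Big)dt=\frac{2rE(G)}{\sqrt{r(r+1)}}=V_r.\qquad\square$$

### 4.2 Other systems

**Proposition 2** *For the parallel system, with $a=1/(d+1)$,*
$$V=\Big(1+\frac1d\Big)\frac{d!\;\Gamma(1+a)^d}{2^{a}\,\Gamma(d+1-a)}.$$

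*Proof.* The draws are fully observed and there is only one cut. A round lowers $\Psi$ on average by $\Delta(y)=\prod_iy_i-\prod_i(1-e^{-y_i})$, which is non-decreasing in each coordinate. Let $y(l)$ be the vector of minima after $l$ draws. The final value of $\Psi$ is the sum of the gains of the rounds not played. So every policy pays at least
$$d+\sum_{l\ge1}E\min\big(1,z\Delta(y(l))\big)$$
on average, with equality if it stops as soon as $z\Delta\le1$.

Now $y(l)$ has the law of $Y/l$, where $Y$ has independent standard exponential coordinates. Moreover $\Delta(y)\le\frac12\prod_iy_i\sum_iy_i$, with equivalence as $y\to0$. Let $W=\frac12\prod_iY_i\sum_iY_i$. Comparison with an integral and Fatou's lemma give
$$V=E\int_0^\infty\min(1,Wt^{-d-1})\,dt=(1+1/d)E(W^a).$$
Weighting the law of $Y$ by $\prod_iY_i^a/\Gamma(1+a)^d$ makes $\sum_iY_i$ a gamma variable of shape $d+1-a$. Its moment of order $a$ is $d!/\Gamma(d+1-a)$, and the formula follows. $\square$

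**Proposition 3** *For every system, $e^{-c/(c+1)}V_0\le V\le V_0$, where $V_0>0$ is the value of the convex program over the minimal cuts*
$$V_0=\inf_{w>0}\Big\{\sum_Cw_C+\Psi\Big(\frac1{k_1},\dots,\frac1{k_d}\Big)\Big\},\qquad k_i=\sum_{C\ni i}w_C .$$

*Proof.* Playing $\lceil w_Cz^a\rceil$ rounds on each $C$ gives the upper bound.

Conversely, take any policy. Let $w_C$ be its mean number of rounds on $C$, counting the first draw of slot $i$ as a round on $C_i$. The decision to make a draw is independent of its value, so $P(y_i\le s)\le k_is$. Hence $E\ln y_i\ge-1-\ln k_i$. By Jensen's inequality, $E\Psi(y)\ge e^{-c}\Psi(1/k_1,\dots,1/k_d)$. By homogeneity, $V(z)\ge(ze^{-c})^aV_0$. $\square$

## 5 Unknown time horizon

### 5.1 Anytime version of the algorithm

Assume $c=1$ and fix an integer $m\ge2$. The policies $\sigma_z$ of Section 4.1, truncated after $m^2$ sweeps, are regular. They are also nested: increasing $z$ only adds sweeps.

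Draw $\omega$ uniformly from $[0,1]$. The algorithm proceeds in blocks $j=0,1,\dots$ In block $j$, it restarts Algorithm 1 with $k_j=\lceil m^{(j+\omega)/2}\rceil$. The block consists of phases $l=m,\dots,m^2-1$. In phase $l$, step 4 is resumed until $\sigma_{2l}$ stops, and the selected arm is then exploited $k_j^2$ times.

### 5.2 Regret analysis

**Proposition 4** *If $c=1$, the anytime algorithm satisfies*
$$\limsup_{n\to\infty}\frac{E(R_n)}{\sqrt n}\le\sqrt2\,V\Big(1+O\Big(\frac1{\ln m}\Big)\Big).$$

*Proof.* Truncation adds at most $r/m^2$ to $E(L)$ in (9). Condition on $\omega$ and apply Proposition 1 to each of the finitely many policies $\sigma_{2l}$. For large $j$, the mean number of failures in block $j$ up to the end of phase $l$ is at most
$$k_j\Big(\frac{V\sqrt{2l}}2+\sum_{i=m}^l\frac V{2\sqrt{2i}}+O(\ln m)\Big)\le k_jV\sqrt{2l}\,\Big(1+O\Big(\frac{\ln m}{\sqrt m}\Big)\Big).$$
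In particular, all earlier blocks together contribute $O(\sqrt m\,k_j)$.

Phase $l$ of block $j$ starts after $(1+o(1))lk_j^2$ exploitation pulls. The regret $R_n$ is at most the number of failures up to the $n$-th exploitation pull. If this pull lies in block $j$, then
$$E(R_n\mid\omega)\le V\sqrt{2n}\,\Big(1+O\Big(\frac{\ln m}{\sqrt m}\Big)+o(1)\Big)+O(\sqrt m\,k_j).$$
As $n\to\infty$, $\log_m\big(n/(mk_j^2)\big)$ becomes uniform on $[0,1]$. So the mean of $\sqrt m\,k_j/\sqrt n$ is at most $2/\ln m+o(1)$. $\square$

### 5.3 Lower bound

**Theorem 3** *For every system and every algorithm that does not depend on the horizon,*
$$\limsup_{n\to\infty}\frac{E(R_n)}{n^a}\ge(c+1)^aV.$$

*Proof.* Assume $E(R_t)\le At^a$ for all large $t$, and let $D=(c+1)^aV-A$. Fix $s_0\in(0,1)$. Apply Lemma 4 with $z=t/a$, and write $F_t=\sum_{s\le t}\psi_s$. Subtracting (3) from (4) gives, for $s_0n<t\le n$,
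$$t\psi_t/a-F_t\ge Dt^a-\big(O(A/M)+o(1)\big)n^a.$$
Since $F_t=O(t^a)$ in this range,
$$\frac{F_t}{t^a}-\frac{F_{t-1}}{(t-1)^a}\ge\frac{t\psi_t-aF_t}{t^{a+1}}-O(t^{-2}).$$
Summing over $t$ and using $F_n\le(A+o(1))n^a$, we obtain
$$A\ge aD\ln(1/s_0)-O(As_0^{-a}/M).$$
Letting $M\to\infty$ and then $s_0\to0$ forces $D\le0$. $\square$

The optimal anytime constant of the series system is thus $2d\sqrt{2d/(d+1)}$. For $d=1$ this is the value 2 conjectured in [5].

## 6 Conclusion

For every monotone system, the bandit is asymptotically equivalent to a noise-free search. The smallest cuts set the exponent, the minimal cuts set the cost of exploration, and the symmetries of the mean reward set what cannot be learned. The results hold for a fixed system as the horizon grows, and the exponents in Algorithm 1 were chosen for the proofs rather than for short horizons. Open questions include the exact anytime constant when $c\ge2$, the exact constant for non-uniform parts, and systems whose size grows with the horizon.

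## Appendix: General distributions

Assume that the parameters in slot $i$ satisfy $P(\theta>1-u)\sim\alpha_iu^{\beta_i}$ as $u\to0$, with $\alpha_i,\beta_i>0$. Let
$$c_*=\min_{C\text{ cut}}\sum_{i\in C}\frac1{\beta_i},\qquad K=n^{1/(c_*+1)}.$$
We show that the optimal regret is of order $K$. Here $u=1-\theta$ denotes the breakdown probability of a part, and $\Phi$ is written as a function of these probabilities.

### A.1 Regret analysis

**Proposition 5** *Some algorithm with known horizon satisfies $E(R_n)=O(K)$.*

*Proof.* Let $\rho=K^{-\delta}$, where $\delta>0$ and $\delta(\beta_i+4)<1$ for all $i$. A blank slot now works with a fixed probability in $(0,1)$. Run step 1 of Algorithm 1 with $\lceil\rho^{-\beta_i-1}\rceil$ parts in slot $i$ and $\lceil\rho^{-3}\rceil$ pulls per part. This costs $o(K)$ and gives references with $u\le\rho$, with overwhelming probability in $K$.

Next, try $\lceil K\rceil$ new parts in each slot $i$, with $C_i\setminus\{i\}$ blank and references elsewhere. Play each until its first failure, at most $\lceil1/\rho\rceil$ times. This costs $O(K)$. The parts without a failure, together with the reference, form the list of slot $i$.

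A part enters the list with probability at most $e^{-\Omega(u/\rho)}$. So the list has mean size $O(K\rho^{\beta_i})$, and w.o.p. all its members have $u\le1/2$. A part with $u\le\rho$ enters with probability $\Omega(1)$. So the best value $u_i^*$ in the list satisfies $P(u_i^*>s)\le e^{-\Omega(Ks^{\beta_i})}$ for $s\le\rho$, given good references. A union bound over the cuts and Hölder's inequality give $E\Phi(u^*)=O(K^{-c_*})$.

Starting from the references, perform $\lceil\ln^2n\rceil$ moves of local search. In a move, consider the current arm and all arms obtained by replacing one part with a member of its list. Pull each until $\lceil\ln^2n\rceil$ failures occur, and go to the one that lasted longest. The mean cost is $o(K)$. For any fixed relative precision, all these estimates of $\Phi$ meet it with probability $1-o(1/n)$.

Suppose that the current arm satisfies $\Phi(u)\ge4^d\Phi(u^*)$. Some minimal cut $C$ has
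$$\prod_{i\in C}u_i\ge2^{-d}\Phi(u)\ge2^d\prod_{i\in C}u_i^*,$$
so $u_i\ge2u_i^*$ for some $i\in C$. This slot is critical with probability at least $2^{-d}\prod_{j\in C\setminus\{i\}}u_j$. Replacing $u_i$ by $u_i^*$ therefore lowers $\Phi$ by at least $2^{-2d-1}\Phi(u)$.

In all cases, a move leads to an arm with failure probability at most
$$\max\big((1-2^{-2d-2})\Phi(u),\ 2\cdot4^d\Phi(u^*)\big).$$
The last arm thus has $\Phi\le1/n+2\cdot4^d\Phi(u^*)$. Exploiting it costs $O(1+nK^{-c_*})=O(K)$ on average. $\square$

### A.2 Lower bound

**Theorem 4** *Every algorithm satisfies $E(R_n)=\Omega(K)$.*

*Proof.* Call a part of slot $i$ a gem if $u<\delta K^{-1/\beta_i}$, where $\delta\le1$ is small enough for this to have probability at most $1/K$. Give each part a provisional value, drawn from its distribution conditioned on not being a gem. Give it also an unconditioned hidden value, which replaces the provisional one upon opening if it is that of a gem.

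At each pull, raise an alarm with probability $\Phi$ of the current values. On an alarm, open all parts of the arm, and report a failure with probability equal to the ratio of the new to the old value of $\Phi$. Report a success in all other cases. This reproduces the bandit exactly.

Until a gem is opened, every alarm is a failure, and each pull raises an alarm with probability at least $\delta^dK^{-c_*}=\delta^dK/n$. Let $J=\lfloor\delta^dK/(2d)\rfloor$. The first $J$ alarms open a gem with probability at most $Jd/K\le1/2$. By comparison with a binomial variable, the probability that no gem is opened and fewer than $J$ alarms occur by time $n$ tends to 0. Hence $R_n\ge J$ with probability at least $1/2-o(1)$. $\square$
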